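# Black-Box Variational Inference for Binary Variables with Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box variational inference fits a product distribution to a posterior using only evaluations of the log-likelihood and its derivatives. Discrete variables cannot be reparameterized, and although many gradient estimators have been designed for them, the number of evaluations that inference requires has been unknown. We determine it for $d$ binary variables. If the negative log-likelihood is convex with a fixed Lipschitz constant, then coming within $\delta$ of the global optimum of the nonconvex mean-field objective takes

$$\Theta\big(\min\{d^{1/2}\delta^{-3/2},\ d^{2/3}\delta^{-1}\}\big)$$

queries, for every $\delta$ between $d^{-2/3}$ and a small constant. We also find the exact order for bounded nonconvex functions. The upper bounds use one parallel round of first-order queries. The lower bounds hold for adaptive algorithms that see derivatives of all orders. Algorithms that query only binary points need $\Omega(d/(\delta\log d))$ queries, so continuous relaxation gives a polynomial saving.

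## 1 Introduction

Binary random variables serve in machine learning as gates that switch weights off (Louizos et al., 2018), as quantized weights, and as latent codes. Their posterior is usually approximated by a product distribution, which is fitted by evaluating the model at random points (Ranganath et al., 2014). Each evaluation is a forward pass and possibly a backward pass, so the number of evaluations is the natural measure of cost.

For Gaussian variables this cost can be independent of the dimension, because one backward pass gives an unbiased, low-variance estimate of the gradient in all the means. For binary variables one must either accept the large variance of the score function or relax the variables and accept a bias. It has been unclear whether a better estimator could remove the dependence on dimension, or whether relaxation helps at all in the worst case. The objective is also nonconvex, so good gradients do not by themselves find its optimum. This work resolves these questions by giving matching upper and lower bounds for the inference problem itself.

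**Related work.** The score function (Williams, 1992), its antithetic versions (Yin and Zhou, 2019) and the straight-through estimator (Bengio et al., 2013) evaluate the model at binary points. Gumbel-softmax (Jang et al., 2017; Maddison et al., 2017) evaluates it at relaxed points, and new estimators continue to appear (Wang and Bui, 2026; He and Wu, 2026). We use a variant of the relaxation of Andriyash et al. (2018), which mixes two atoms with a uniform law, and the bias correction idea of Tucker et al. (2017). Shekhovtsov (2021) analyzes the bias and variance of particular estimators, one variable at a time. These works do not bound the cost of inference.

Convergence rates are known for Gaussian and location-scale families (Domke et al., 2023; Kim et al., 2023), and Park et al. (2026) prove a lower bound in the condition number for Gaussian families. Jain et al. (2018) approximate the mean-field objective of an explicitly given Markov random field, up to an error that scales with the size of the model. To our knowledge, neither a sublinear upper bound nor a dimension-dependent lower bound was known for the discrete black-box problem.

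Our algorithm reduces dimension through an average outer product of gradients, as in Constantine et al. (2014), De et al. (2019) and Diakonikolas et al. (2024). Our main lower bound adapts the Fisher information argument that Barnes et al. (2020) developed for distributed estimation.

**Detailed contributions.** We give an algorithm that approximates the global mean-field optimum to constant accuracy with $O(\sqrt d)$ queries when the negative log-likelihood is convex and Lipschitz. It finds a subspace of constant dimension outside which the mean-field equations contract. It then searches that subspace, reusing the same queries for every candidate.

We also show that its dependence on dimension and accuracy is optimal. The hard function is a maximum of many independent random pieces, built so that each query reveals only a short message about them. Further lower bounds show that non-binary queries are necessary, and that the exponential dependence on the scale of the likelihood cannot be avoided.

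## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive absolute constants that may change between lines. The vectors $Z,Z'$ are independent and uniform on $\{\pm1\}^d$, and $\|\cdot\|_p$ is the $L^p$ norm under their law.

**Binary posterior.** Let $f:\mathbb R^d\to\mathbb R$ be a $C^\infty$ negative log-likelihood. With a uniform prior, the posterior on $\{\pm1\}^d$ is $\pi\propto e^{-f}$.

**Variational inference.** For $\theta\in[-1,1]^d$, let $q_\theta$ be the product distribution on $\{\pm1\}^d$ with mean $\theta$. Up to an additive constant, $\mathrm{KL}(q_\theta\|\pi)$ is the negative evidence lower bound

$$J(\theta)=F(\theta)+\mathrm{KL}(q_\theta\|q_0),\qquad F(\theta)=\mathbb E_{q_\theta}f .$$

Here $\mathrm{KL}(q_\theta\|q_0)=\sum_i\psi(\theta_i)$, where

$$\psi(u)=\sum_{n\ge1}\frac{u^{2n}}{2n(2n-1)},\qquad \frac{u^2}2\le\psi(u)\le\frac{u^2}2+\frac{u^4}5\le u^2 .$$

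The function $F$ is a multilinear polynomial, so $J$ can be nonconvex even when $f$ is convex. We call $\theta$ *$\delta$-optimal* if $J(\theta)\le\min J+\delta$.

**Query complexity.** A query at $x\in\mathbb R^d$ returns $f(x)$ and all partial derivatives of $f$ at $x$. For a given class of functions, $Q(\delta)$ is the least $m$ for which some randomized adaptive algorithm, on every $f$ in the class, makes at most $m$ queries and returns a $\delta$-optimal point with probability at least $3/4$.

## 3 Relaxed gradients and their reuse

Fix $\theta\in[-\frac12,\frac12]^d$ and $h\in(0,\frac12]$. Draw independently $X\sim q_\theta$, $\xi_i\sim\mathrm{Bern}(h)$ and $U_i\sim\mathcal U[-1,1]$. Set $\widetilde X_i=(1-\xi_i)X_i+\xi_iU_i$ and

$$A_i=\frac{\xi_i}{h}\,\partial_if(\widetilde X),\qquad s_i=\frac{(1-\xi_i)X_i}{(1-h)(1+\theta_iX_i)},\qquad \Delta=f(X)-f(\widetilde X).$$

Let $D_if(x)=\frac12[f(x^{i\to1})-f(x^{i\to-1})]$, where $x^{i\to u}$ is $x$ with coordinate $i$ set to $u$. Integrating over the variables with index $i$ gives

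$$\mathbb EA_i=\mathbb ED_if(\widetilde X),\qquad \mathbb E[\Delta s_i]=\mathbb ED_if(X)-\mathbb ED_if(\widetilde X).$$

Since $\partial_iF(\theta)=\mathbb ED_if(X)$, we obtain

$$\mathbb E[A+\Delta s]=\nabla F(\theta).\tag{1}$$

We use three estimators: the *relaxed* estimator $A$, the *corrected* estimator $A+\Delta s$, and the *score* estimator $f(X)s$ with $h=0$. The last two are unbiased. Each costs at most two queries.

To reuse queries across values of $\theta$, put $w_\theta(x)=\prod_i(1+\theta_ix_i)$. Every multilinear polynomial $p$ satisfies $p(\theta)=\mathbb E[w_\theta(Z)p(Z)]$ for all $\theta\in\mathbb R^d$. Applying this to $Y(x):=\nabla F(x/2)$ gives

$$\nabla F(\theta)=\mathbb E[w_{2\theta}(Z)\,Y(Z)].\tag{2}$$

Gradient estimates at the random points $Z/2$ can therefore be reweighted to estimate the gradient elsewhere.

## 4 Theoretical results

Let $B\ge1$. We consider two classes of functions, each defined by one of the following conditions.

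**Condition 4.1.** $f$ is convex and $|\nabla f|^2\le B$.

**Condition 4.2.** $|f|\le B$ and $|\nabla f|\le\lambda B$, where $d^{-1/4}\le\lambda\le1$.

In both classes the optimum has divergence $O(B)$ from the prior. Define

$$N(\delta)=\begin{cases}\min\{d^{1/2}\delta^{-3/2},\ d^{2/3}\delta^{-1}\}&\text{under Condition 4.1},\\[2pt] \min\{\lambda^6d^2\delta^{-3},\ \lambda^2d^{4/3}\delta^{-1},\ d\,\delta^{-1}\}&\text{under Condition 4.2}.\end{cases}$$

The terms correspond, in order, to the relaxed, corrected and score estimators. We begin with the upper bound.

**Lemma 4.1.** *Under either condition, for all $d\ge1$ and $\delta\in(0,1]$,*

$$Q(\delta)\le e^{CB}\big(N(\delta)+\delta^{-2}\big).$$

*The algorithm uses only $f$ and $\nabla f$, at points of $[-1,1]^d$ chosen before any answer is seen.*

The second lemma gives the lower bounds.

**Lemma 4.2.** *There are absolute constants $d_0,\delta_0,B_0>0$ such that the following hold for $d\ge d_0$ and $0<\delta\le\delta_0$.*

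*(a) Under either condition, $Q(\delta)\ge cN(\delta)$ if $\delta\ge1/d$.*

*(b) Under Condition 4.1, if $\delta\ge1/d$, algorithms that query only points of $\{\pm1\}^d$ need at least $cd/(\delta\log d)$ queries.*

*(c) Under either condition, $Q(\delta)\ge e^{cB}$ if $B_0\le B\le d$.*

*(d) Under Condition 4.2 with $\lambda=1$ and $B\ge B_0$, $Q(\delta)\ge c\delta^{-2}$ if $\delta\ge2^{-d/8}$.*

Combining them determines the query complexity for every fixed $B$.

**Theorem 4.1.** *Under Condition 4.1 or 4.2, for $d\ge d_0$ and $d^{-2/3}\le\delta\le\delta_0$,*

$$c\,N(\delta)\le Q(\delta)\le e^{CB}N(\delta).$$

*Under Condition 4.2 with $\lambda=1$ and fixed $B\ge B_0$, we have $Q(\delta)=\Theta(d/\delta+\delta^{-2})$ for $d\ge d_0$ and all $2^{-d/8}\le\delta\le\delta_0$.*

**Remark.** For convex $f$ and constant accuracy, the cost is of order $\sqrt d$. By Lemma 4.2(b), score-function and straight-through methods need at least order $d/\log d$, whatever optimizer they are paired with. For bounded $f$ with $\lambda\ge d^{-1/6}$, the score estimator already attains the optimal order in Theorem 4.1.

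**Remark.** By Lemmas 4.1 and 4.2(c), constant accuracy is attainable with polynomially many queries exactly when $B=O(\log d)$.

**Remark.** Variational inference can need many more queries than drawing an exact posterior sample. Under Condition 4.2, rejection sampling takes at most $e^{2B}$ queries on average, in every dimension.

## 5 Implementation

Let $R=C\sqrt B$, $\rho=2BR$ and $\Lambda=e^{CB}$ be as in Lemma A.3. Put $\varepsilon_t=\rho2^{-t}$, and let $L$ be the least integer with $\varepsilon_L\le\sqrt\delta/(2\Lambda)$. For $z\in\mathbb R^d$, let $\theta(z)$ be the projection of $(\tanh z_i)_{i\le d}$ onto the ball of radius $R$. This map is 1-Lipschitz and takes values in $[-1,1]^d$.

A *batch* is a random function

$$\widehat G(\theta)=\frac1m\sum_{r=1}^mw_{2\theta}(Z_r)\,\widehat g_r,$$

where the pairs $(Z_r,\widehat g_r)$ are independent, $Z_r$ is uniform, and $\widehat g_r$ is an estimator from Section 3 run at $Z_r/2$. Evaluating a batch at a new $\theta$ needs no new query. All sample sizes are given in Section A.1.

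**Algorithm 1.** Global mean-field inference.

1. Estimate $Y(Z_1),\dots,Y(Z_n)$ at $n=e^{O(B)}$ uniform points. Let $V$ be the span of the estimates, and $P$ the orthogonal projection onto $V$.
2. Start a tree with root $z=0$. For $t=1,\dots,L$:
   - Draw a fresh batch $\widehat G_t$.
   - Take an $(\varepsilon_t/8)$-separated $(\varepsilon_t/4)$-net $\mathcal N_t$ of $\{u\in V:|u|\le\rho\}$.
   - For each node $z$ at level $t-1$ and each $u\in\mathcal N_t$, form $z'=u-(I-P)\widehat G_t(\theta(z))$. Keep $z'$ as a child of $z$ if $|z'-z|\le3\varepsilon_t$.
3. From one fresh sample of function values, estimate $F(\theta(z'))-F(\theta(z))$ on every edge. Sum along paths to estimate $J(\theta(z))-F(0)$ at level $L$.
4. Return the $\theta(z)$ with the smallest estimate, or $0$ if level $L$ is empty.

For fixed $B$, the number of arithmetic operations is polynomial in $d$ and $1/\delta$. The exponent of $1/\delta$ grows quickly with $B$, and we make no claim of practical speed.

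## 6 Conclusion and discussion

We determined the query complexity of mean-field inference over binary variables for convex Lipschitz and for bounded Lipschitz negative log-likelihoods. Relaxation can reduce the cost by a polynomial factor, but no method makes it independent of the dimension.

Some questions remain. For $\delta<d^{-2/3}$ the additive term $\delta^{-2}$ can dominate, and we prove it necessary only for $\lambda=1$. The hard functions in Lemma 4.2(a) are infinitely differentiable but have no uniform Hessian bound, so such a bound might lower the complexity. Strongly biased priors would need a separate analysis.

## Broader Impact

This work is theoretical. It may help identify which improvements to discrete inference are possible, and we see no direct ethical concern.

## References

Andriyash, E., Vahdat, A., and Macready, B. (2018). Improved gradient-based optimization over discrete distributions. arXiv:1810.00116.

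Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21.

Bengio, Y., Léonard, N., and Courville, A. (2013). Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Constantine, P., Dow, E., and Wang, Q. (2014). Active subspace methods in theory and practice. *SIAM J. Sci. Comput.*, 36.

De, A., Mossel, E., and Neeman, J. (2019). Is your function low-dimensional? *COLT*.

Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*, 24.

Diakonikolas, I., Kane, D., Kontonis, V., Tzamos, C., and Zarifis, N. (2024). Agnostically learning multi-index models with queries. *FOCS*.

Domke, J., Gower, R., and Garrigos, G. (2023). Provable convergence guarantees for black-box variational inference. *NeurIPS*.

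Gill, R. and Levit, B. (1995). Applications of the van Trees inequality. *Bernoulli*, 1.

He, D. and Wu, L. (2026). Extending pathwise gradients to discrete random variables via finite-order relaxation. arXiv:2610.07786.

Jain, V., Koehler, F., and Mossel, E. (2018). The mean-field approximation: Information inequalities, algorithms, and complexity. *COLT*.

Jang, E., Gu, S., and Poole, B. (2017). Categorical reparameterization with Gumbel-softmax. *ICLR*.

Kim, K., Oh, J., Wu, K., Ma, Y., and Gardner, J. (2023). On the convergence of black-box variational inference. *NeurIPS*.

Louizos, C., Welling, M., and Kingma, D. (2018). Learning sparse neural networks through $L_0$ regularization. *ICLR*.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.*, 19.

Maddison, C., Mnih, A., and Teh, Y. W. (2017). The Concrete distribution. *ICLR*.

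O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Park, J. R., Jang, U., and Chen, Y. (2026). Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.

Ranganath, R., Gerrish, S., and Blei, D. (2014). Black box variational inference. *AISTATS*.

Shekhovtsov, A. (2021). Bias-variance tradeoffs in single-sample binary gradient estimators. arXiv:2110.03549.

Tucker, G., Mnih, A., Maddison, C., Lawson, D., and Sohl-Dickstein, J. (2017). REBAR: Low-variance, unbiased gradient estimates for discrete latent variable models. *NIPS*.

Wang, D. and Bui, T. D. (2026). Beyond ReinMax: Low-variance gradient estimators for discrete latent variables. arXiv:2603.08257.

Williams, R. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8.

Yin, M. and Zhou, M. (2019). ARM: Augment-REINFORCE-merge gradient for stochastic binary networks. *ICLR*.

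# Supplementary Document

## A Proofs of theoretical results

### A.1 Proof of Lemma 4.1

Besides the Hoeffding, Efron–Stein and Donsker–Varadhan inequalities, we use the following known results.

**Lemma A.1.**

*(i) (Talagrand's inequality; Boucheron et al., 2013.) If $f$ is convex and $\sqrt B$-Lipschitz, then $\mathbb P(|f(Z)-\operatorname{med}f(Z)|\ge u)\le4e^{-u^2/(16B)}$.*

*(ii) (Hypercontractivity; O'Donnell, 2014, Chapter 9.) A function $p$ on $\{\pm1\}^d$ with Fourier coefficients $\widehat p(I)$ satisfies $\|p\|_4^2\le\sum_I3^{|I|}\widehat p(I)^2$. If $p$ is the indicator of a set of measure $\alpha$ and $0\le u\le1$, then $\sum_Iu^{|I|}\widehat p(I)^2\le\alpha^{2/(1+u)}$.*

*(iii) (Median of means; Lugosi and Mendelson, 2019.) Let $\alpha\le1/2$. From $m\ge C\log(1/\alpha)$ i.i.d. variables of variance at most $\sigma^2$, the mean can be estimated within $C\sigma\sqrt{\log(1/\alpha)/m}$ with probability at least $1-\alpha$.*

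The definition of $N$ gives $N(1)\ge1$ and

$$uN(\delta)\le N(\delta/u)\le u^3N(\delta)\qquad(u\ge1).\tag{3}$$

**Lemma A.2.** *Assume either condition, and let $\theta\in[-\frac12,\frac12]^d$. Then $|\nabla F(\theta)|\le2B$. For each $\varepsilon\in(0,1]$, one of the three estimators, chosen without knowledge of $f$ or $\theta$, has bias of norm at most $\varepsilon$ and second moment at most $CB^6\varepsilon^2N(\varepsilon^2)$.*

*Proof.* The $s_i$ are independent, centered and bounded by 4. By (1) and Bessel's inequality,

$$|\mathbb EA-\nabla F(\theta)|^2\le16\,\mathbb E\Delta^2,\qquad \mathbb E|A+\Delta s|^2\le2\,\mathbb E|A|^2+32d\,\mathbb E\Delta^2.\tag{4}$$

*Condition 4.2.* Here $|A|^2\le\lambda^2B^2/h^2$ and $\mathbb E\Delta^2\le4\lambda^2B^2hd$. Hence:

- The relaxed estimator with $h=c\varepsilon^2/(\lambda^2B^2d)$ has bias at most $\varepsilon$ and second moment at most $CB^6\lambda^6d^2\varepsilon^{-4}$.
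- The corrected estimator with $h=d^{-2/3}/2$ has second moment at most $CB^2\lambda^2d^{4/3}$.
- The score estimator has second moment at most $4B^2d$.

Choose the best of the three. Bessel's inequality for the score estimator gives $|\nabla F(\theta)|\le2B$.

*Condition 4.1.* Since $\partial_if$ is monotone in coordinate $i$, for $x\in[-1,1]^d$ both $(\partial_if(x))^2$ and $(D_if(x))^2$ are at most $\sum_\pm(\partial_if(x^{i\to\pm1}))^2$. Each value of $X_i$ has probability at least $1/4$, so $|\nabla F(\theta)|^2\le4\,\mathbb E|\nabla f(X)|^2\le4B$.

Likewise, $\widetilde X_i$ takes each of the values $\pm1$ with probability at least $1/8$. For any $K_i\ge0$ depending only on the variables with index other than $i$, it follows that

$$\mathbb E[K_i\,\xi_i(\partial_if(\widetilde X))^2]\le8h\,\mathbb E[K_i(\partial_if(\widetilde X))^2].\tag{5}$$

Taking $K_i=1$ gives $\mathbb E|A|^2\le8B/h$. Convexity also gives

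$$-2\sum_i\xi_i|\partial_if(\widetilde X)|\le\Delta\le2\sum_i\xi_i|\partial_if(X)|.$$

The sum on the right has second moment at most $B(h+h^2d)$, because $\xi$ and $X$ are independent. For the sum on the left, Cauchy–Schwarz bounds its square by $\sum_iK_i\xi_i(\partial_if(\widetilde X))^2$ with $K_i=1+\sum_{j\ne i}\xi_j$. By (5), this has mean at most $8hB(1+hd)$. Thus $\mathbb E\Delta^2\le36B(h+h^2d)$.

If $\varepsilon\ge d^{-1/6}$, use the relaxed estimator with $h=c\varepsilon/(B\sqrt d)$. By (4), its bias is at most $\varepsilon$, and its second moment is at most $CB^2\sqrt d/\varepsilon$. Otherwise use the corrected estimator with $h=d^{-2/3}/2$, whose second moment is at most $CBd^{2/3}$. ∎

Let $\Gamma=\mathbb E[Y(Z)Y(Z)^\top]$, and fix a global minimizer $\theta^*$ of $J$.

**Lemma A.3.** *There are $R=C\sqrt B\ge1$ and $\Lambda=e^{CB}\ge\rho:=2BR$ such that:*

*(i) $\|f(Z)-f(Z')\|_4\le\Lambda$. For $|\theta|,|\theta'|\le2R$, we have $\|w_\theta\|_4\le\Lambda$ and $\|w_\theta-w_{\theta'}\|_4\le\Lambda|\theta-\theta'|$.*

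*(ii) $|\nabla^2F(\theta)e|\le2\Lambda(e^\top\Gamma e)^{1/2}$ for all $|\theta|\le R$ and $e\in\mathbb R^d$.*

*(iii) $\theta^*=\theta(z^*)$, where $z^*=-\nabla F(\theta^*)$ and $|z^*|\le\rho$.*

*(iv) $J(\theta(z))-J(\theta^*)\le\Lambda^2|z-z^*|^2$ for all $z$.*

*Proof.* We first choose $R$. Boundedness or Lemma A.1(i) gives $\log\mathbb Ee^{-2(f(Z)-F(0))}\le CB$, as well as the first claim of (i). Let $K=\mathrm{KL}(q_{\theta^*}\|q_0)$. From $J(\theta^*)\le J(0)$ and the Donsker–Varadhan inequality,

$$2K\le2\big(F(0)-F(\theta^*)\big)\le K+CB .$$

Hence $|\theta^*|^2\le2K\le R^2$ for a suitable $R=C\sqrt B$.

(i) Lemma A.1(ii) gives $\|w_\theta\|_4^2\le e^{3|\theta|^2}$. The derivative of $w_\theta$ with respect to $\theta$ in a unit direction $e$ has Fourier coefficients $\sum_{i\in I}e_i\prod_{j\in I\setminus i}\theta_j$. By Cauchy–Schwarz and $|I|\le2^{|I|-1}$, its squared $L^4$ norm is at most

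$$3\sum_ie_i^2\prod_{j\neq i}(1+6\theta_j^2)\le3e^{6|\theta|^2}.$$

Integrate along the segment from $\theta$ to $\theta'$.

(ii) Take the inner product of (2) with $e$, differentiate in $\theta$, and apply Cauchy–Schwarz and (i).

(iii) Since $\psi'=\operatorname{artanh}$ diverges at $\pm1$, the minimizer is interior and $\theta_i^*=\tanh z_i^*$. Also $|z_i^*|\le\sup|\partial_if|\le B$. Therefore $|z^*|\le(B/\tanh B)|\theta^*|\le\rho$.

(iv) Since $\nabla J(\theta^*)=0$,

$$J(\theta)-J(\theta^*)=F(\theta)-F(\theta^*)-\langle\nabla F(\theta^*),\theta-\theta^*\rangle+\mathrm{KL}(q_\theta\|q_{\theta^*}).$$

For $|\theta|\le R$, part (ii) and $|Y(Z)|\le2B$ bound the Taylor remainder by $2B\Lambda|\theta-\theta^*|^2$. The divergence is at most

$$\sum_i\frac{(\theta_i-\theta_i^*)^2}{1-\theta_i^{*2}}\le\cosh^2(B)\,|\theta-\theta^*|^2.$$

Finally $|\theta(z)-\theta^*|\le|z-z^*|$, and $2B\Lambda+\cosh^2B\le\Lambda^2$ once the constant in $\Lambda$ is large. ∎

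**Proof of Lemma 4.1.** We analyze the stages of Algorithm 1.

*The subspace.* By Lemma A.2 and averaging, $CB^6N(\eta^2)$ queries give an estimate $\widehat Y_r$ of $Y(Z_r)$ with mean squared error at most $\eta^2$. Let $\widehat\Gamma=\frac1n\sum_rY(Z_r)Y(Z_r)^\top$. Every unit vector $e\perp V$ is orthogonal to each $\widehat Y_r$, so

$$e^\top\Gamma e\le\|\Gamma-\widehat\Gamma\|_{\mathrm F}+\frac1n\sum_r|Y(Z_r)-\widehat Y_r|^2 .$$

The right side does not depend on $e$ and has mean at most $4B^2/\sqrt n+\eta^2$. Choose $n$ and $1/\eta$ of size $e^{O(B)}$ so that this mean is at most $1/(5120\Lambda^2)$. By Markov's inequality, Lemma A.3(ii) and symmetry of the Hessian, with probability at least $0.95$,

$$\|(I-P)\nabla^2F(\theta)\|_{\mathrm{op}}\le1/8\qquad\text{for all }|\theta|\le R.\tag{6}$$

By (3), this stage costs at most $e^{CB}N(\delta)$ queries. Condition on a subspace satisfying (6).

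*Batches.* Given $\eta\le1$, use the estimator of Lemma A.2 with $\varepsilon=\eta/(2\Lambda)$ in a batch of size $\lceil CB^6N(\varepsilon^2)\rceil$. By (2) and Lemma A.3(i), at each fixed $|\theta|\le R$ the batch has bias at most $\Lambda\varepsilon$ and variance at most $\Lambda^2\varepsilon^2$. Thus $e^{CB}N(\eta^2)$ queries give

$$\mathbb E|\widehat G(\theta)-\nabla F(\theta)|^2\le\eta^2 .\tag{7}$$

At level $t$, take $\eta_t^2=\varepsilon_t\varepsilon_L/160\le1$. Since $\varepsilon_L\ge\sqrt\delta/(4\Lambda)$, (3) bounds the total cost by

$$e^{CB}\sum_{t\le L}2^{t-L}N(\varepsilon_L^2/160)\le e^{CB}N(\delta).$$

*One good path.* We construct nodes with $|z_t-z^*|\le\varepsilon_t$, starting from $z_0=0$. Given $z_{t-1}$, let $z_t$ be the candidate formed from a point of $\mathcal N_t$ nearest to $Pz^*$.

The batch $\widehat G_t$ is independent of $z_{t-1}$. By (7), its error at $\theta(z_{t-1})$ exceeds $\varepsilon_t/2$ with probability at most $2^{t-L}/40$. Outside that event, the identity $z^*=Pz^*-(I-P)\nabla F(\theta^*)$ and (6) give

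$$|z_t-z^*|\le\frac{\varepsilon_t}4+\frac{\varepsilon_{t-1}}8+\frac{\varepsilon_t}2=\varepsilon_t .$$

Then $|z_t-z_{t-1}|\le3\varepsilon_t$, so $z_t$ is kept. The failure probabilities sum to at most $0.05$. By Lemma A.3(iv), $\theta(z_L)$ is $(\delta/4)$-optimal. No accuracy of the batches was needed off this path.

*Selection.* A kept child of $z$ has $|u-Pz|\le3\varepsilon_t$. Comparing volumes in $V$ shows that each node has at most $49^n$ children. For an edge $(z,z')$ into level $t$,

$$F(\theta(z'))-F(\theta(z))=\mathbb E\big[(w_{\theta(z')}-w_{\theta(z)})(Z)\,(f(Z)-f(Z'))\big].$$

By Lemma A.3(i), the integrand has $L^2$ norm at most $3\Lambda^2\varepsilon_t$.

Draw $m_0$ fresh pairs $(Z,Z')$. Apply Lemma A.1(iii) to each such edge with failure probability $49^{-nt}2^{-t}/20$, which is allowed if $m_0\ge CnL$. With probability at least $0.95$, the total error along every path is at most

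$$C\Lambda^2\sum_{t\geq1}\varepsilon_t\sqrt{nt/m_0}\le C\Lambda^2\rho\sqrt{n/m_0}.$$

Taking $m_0=\lceil e^{CB}\delta^{-2}\rceil$ makes this at most $\delta/4$. It also ensures $m_0\ge CnL$, since $L\le C(B+\log(1/\delta))$. The output is therefore $\delta$-optimal with probability at least $0.85$. No query location depends on an answer. ∎

### A.2 Proof of Lemma 4.2

Let $k$ be an integer with $4\le k\le c_0\sqrt d$, where $c_0$ is a small absolute constant. Let $0<\tau\le k/\sqrt d$. With $S$ a sum of $d$ uniform signs, put

$$\kappa=d/k,\qquad\alpha=\mathbb P(S\ge\kappa),\qquad M=\lceil1/\alpha\rceil .$$

Draw $v_1,\dots,v_d$ independently from the density $\tau^{-1}\cos^2(\pi u/2\tau)$ on $[-\tau,\tau]$, whose Fisher information is $\pi^2/\tau^2$. Given $v$, draw $W_1,\dots,W_M$ independently from $q_v$. Write $S_j=\langle W_j,Z\rangle$ and $S^*=\max_jS_j$. As in the random energy model (Derrida, 1981), this maximum lies with constant probability in a window much narrower than $\sqrt d$.

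**Lemma A.4.** *We have $\log(1/\alpha)\le9d/k^2$ and $\mathbb P(S\ge\kappa-2k)\le C\alpha$. There is an absolute integer $A_0$ such that, for every $v\in[-\tau,\tau]^d$,*

$$\mathbb P(\kappa\le S^*\le\kappa+2A_0k\mid v)\ge c .$$

*Proof.* Give each sign mean $2/k$. This law has divergence at most $4d/k^2$ from the uniform law. By Chebyshev's inequality, it gives $\{S\ge\kappa\}$ probability at least $1/2$. Data processing yields $4d/k^2\ge\frac12\log(1/\alpha)-\log2$, which proves the first claim.

Next, $\mathbb P(S=y+2)/\mathbb P(S=y)=(d-y)/(d+y+2)$. The inverse of this ratio is at most $1+12/k$ for $y\le2\kappa$. Since $2k\le\kappa$, shifting by $2k$ proves the second claim. The ratio itself is at most $1-1/k$ for $y\ge\kappa$, so

$$\mathbb P(S\ge\kappa+2A_0k)\le e^{-A_0}\alpha.$$

Given $v$, the vectors $(W_{1i}Z_i)_i$ and $(W_{2i}Z_i)_i$ are each uniform. Their coordinate pairs are independent, with correlations $v_i^2\le\tau^2$. Lemma A.1(ii) therefore gives

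$$\mathbb P(S_1\ge\kappa,\ S_2\ge\kappa\mid v)\le\alpha^{2/(1+\tau^2)}\le\alpha^{2-2\tau^2}\le e^{18}\alpha^2 .$$

Since $1\le M\alpha\le2$, the second moment method gives $\mathbb P(S^*\ge\kappa\mid v)\ge(2+4e^{18})^{-1}$. A union bound gives $\mathbb P(S^*\ge\kappa+2A_0k\mid v)\le2e^{-A_0}$. Take $A_0$ large. ∎

**The hard functions.** Fix the following $C^\infty$ functions on $\mathbb R$.

- $\phi$ takes values in $[-1,1]$ and equals $\operatorname{sign}u$ for $|u|\ge1/3$.
- $b\ge0$ equals 1 for $|u|\le1/3$, vanishes for $|u|\ge2/3$, and satisfies $b'^2\le Cb$. The square of a bump function has these properties.
- $\chi$ takes values in $[0,1]$, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$.
- $T$ vanishes on $(-\infty,-1]$ and is eventually constant, with $0\le T'\le1$ everywhere and $T'=1$ on $[0,2A_0+1]$.

Apply $\phi$ coordinatewise, and define

$$\nu(x)=\frac1k\sum_ib(x_i),\qquad g_j(x)=k\,\chi(\nu(x))\,T\!\left(\frac{\langle W_j,\phi(x)\rangle-\kappa}{k}\right),\qquad g=\max_jg_j .$$

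Where $\nu\le1$, at most $k$ coordinates lie in $[-\frac13,\frac13]$. In that region, the arguments of $\chi$ and $T$ have gradients of norm at most $C/\sqrt k$ and diagonal Hessians with entries bounded by $C/k$. Elsewhere $g_j$ vanishes. Hence

$$0\le g_j\le Ck,\qquad|\nabla g_j|\le C\sqrt k,\qquad\|\nabla^2g_j\|_{\mathrm{op}}\le C.\tag{8}$$

Let $\gamma=\mathbb E_Z[Zg(Z)]$, which is a function of $W=(W_1,\dots,W_M)$, and let $\Psi(v)=\mathbb E[\gamma\mid v]$.

**Lemma A.5.** *For every $v\in[-\tau,\tau]^d$,*

$$\operatorname{div}\Psi(v)\ge cd,\qquad|\Psi(v)|\le C\tau\sqrt d,\qquad\mathbb E\big[|\gamma-\Psi(v)|^2\mid v\big]\le Ck^2e^{-d/(16k^2)}.$$

*Proof.* On the cube, $g(Z)=kT((S^*-\kappa)/k)$. Let $\Xi_{ij}\in[0,1]$ be half the increase in $g(Z)$ when $W_{ji}$ is set to $Z_i$ rather than $-Z_i$. Differentiating the product law of $W$ gives

$$\partial_i\Psi_i(v)=\sum_j\mathbb E[\Xi_{ij}\mid v].$$

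Suppose $S^*$ lies in the window of Lemma A.4, and let $j$ attain it. For $c_0$ small, $S^*\le d/2$. So at least $d/4$ indices $i$ have $W_{ji}=-Z_i$, and each of these has $\Xi_{ij}=1$. This proves the first claim.

We have $\Xi_{ij}=0$ unless $S_j\ge\kappa-2k$. By Lemma A.4, $0\le\partial_i\Psi_i\le CM\alpha\le C$. When $v_i=0$, flipping $Z_i$ and all the $W_{ji}$ preserves both their joint law and $g(Z)$, so $\Psi_i(v)=0$. Thus $|\Psi_i(v)|\le C\tau$.

For the last claim, let $\gamma^{(j)}$ be $\gamma$ computed without the piece $g_j$. Deleting that piece changes $g(Z)$ by at most $Ck$, and only when $j$ is the unique maximizer and $S_j>\kappa-k$. Let $\alpha_j$ be the probability of this event given $W$. Then $\sum_j\alpha_j\le1$, and Hoeffding's inequality gives $\alpha_j\le e^{-d/(8k^2)}$.

Since $\|\langle e,Z\rangle\|_4\le3^{1/4}$ for unit $e$, Hölder's inequality gives $|\gamma-\gamma^{(j)}|\le Ck\alpha_j^{3/4}$. By the Efron–Stein inequality, the variance is at most

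$$Ck^2\,\mathbb E\Big[\sum_j\alpha_j^{3/2}\Bigm|v\Big]\le Ck^2e^{-d/(16k^2)}.\qquad∎$$

Let $j(x)$ be the least maximizer of $\langle W_j,\phi(x)\rangle$, so that $g(x)=g_{j(x)}(x)$. The *reference oracle* answers a query $x$ with all derivatives at $x$ of the single piece $g_{j(x)}$.

**Lemma A.6.** *Let $\widehat\gamma$ be the output of a randomized algorithm making $m$ queries to the reference oracle. Put $\ell=k+d/k^2$, or $\ell=\log d+d/k^2$ if all queries lie in $\{\pm1\}^d$. If $m\ell\tau^2\le d$, then $\mathbb E|\widehat\gamma-\Psi(v)|^2\ge cd\tau^2$.*

*Proof.* It suffices to fix the random seed. If $\nu(x)\ge1$, the answer is identically zero. Otherwise $I=\{i:|x_i|\le1/3\}$ has fewer than $k$ elements, and the answer is determined by the message

$$\Big(j,\ \ (W_{ji})_{i\in I},\ \ \sum_{i\notin I}W_{ji}\operatorname{sign}x_i\Big),\qquad j=j(x).$$

There are at most $M2^{|I|}(2d+1)\le e^{C\ell}$ messages. Here we used Lemma A.4, the bound $k+d/k^2\ge d^{1/3}$, and the fact that $I$ is empty at binary points.

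A message fixes the winning index and its inner product with $\phi(x)$. It therefore constrains each of $W_1,\dots,W_M$ separately. Consequently, each sequence $\sigma$ of $m$ messages corresponds to a product set $\prod_jE_j$ and has probability $P_v(\sigma)=\prod_jq_v(E_j)$.

Let $\zeta_j=((W_{ji}-v_i)/(1-v_i^2))_i$ be the score of $W_j$, and let $\mu_j=\mathbb E_v[\zeta_j\mid\sigma]$. Then $\nabla_v\log P_v(\sigma)=\sum_j\mu_j$. The $W_j$ remain independent given $\sigma$, so for $j\ne l$,

$$\mathbb E_v\langle\mu_j,\mu_l\rangle=\mathbb E_v\langle\zeta_j,\zeta_l\rangle=0.$$

As $\tau\le1/2$, Hoeffding's lemma gives $\mathbb E_ve^{\langle u,\zeta_j\rangle}\le e^{|u|^2}$ for all $u\in\mathbb R^d$. By Jensen's inequality, $\langle u,\mu_j\rangle\le|u|^2+\log(1/q_v(E_j))$. Taking $u=\mu_j/2$ yields $|\mu_j|^2\le4\log(1/q_v(E_j))$. Summing over $j$,

$$\mathbb E_v|\nabla_v\log P_v(\sigma)|^2\le4\,\mathbb E_v\log\frac1{P_v(\sigma)}\le Cm\ell .$$

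We finish with the van Trees argument (Gill and Levit, 1995). Let $p(v,\sigma)$ be the joint density, which vanishes on the boundary of $[-\tau,\tau]^d$. Integration by parts gives

$$\mathbb E\operatorname{div}\Psi(v)=\mathbb E\langle\widehat\gamma-\Psi(v),\nabla_v\log p(v,\sigma)\rangle.$$

By Cauchy–Schwarz and Lemma A.5,

$$cd^2\le\mathbb E|\widehat\gamma-\Psi(v)|^2\,\big(\pi^2d/\tau^2+Cm\ell\big).$$

The assumption $m\ell\le d/\tau^2$ gives the claim. ∎

**Placing the functions in the two classes.** For a small constant $c_1$, put

$$a(k)=\begin{cases}c_1k/\sqrt d&\text{under Condition 4.1},\\ c_1\min\{1,\lambda\sqrt k\}&\text{under Condition 4.2},\end{cases}\qquad\beta=\frac{a(k)}k .$$

Under Condition 4.2, let $f_j=\beta g_j$. By (8), $|f_j|\le1/2$ and $|\nabla f_j|\le\lambda/2$.

Under Condition 4.1, let $f_j=\beta(g_j+H)$, where $H(x)=C\sum_i\sqrt{1+x_i^2}$. The Hessian of $g_j$ is supported on the coordinates with $|x_i|\le2/3$. So (8) shows that $\nabla^2f_j$ is positive definite when the constant in $H$ is large. Also $|\nabla f_j|\le1/2$ for $c_1$ small.

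In both cases, $f=\max_jf_j$ equals $\beta g$ plus a constant on the cube. The derivatives of $f_{j(x)}$ can be computed from the reference oracle, and we use the same name for this version of it.

**Lemma A.7.** *Fix $W$, an algorithm making at most $m$ queries, and $\eta>0$. There is a $C^\infty$ function $\widetilde f$ satisfying the relevant condition with $B=1$, such that $\sup|\widetilde f-f|\le\eta$ and the run on $\widetilde f$ equals the run with the reference oracle with probability at least $1-\eta$.*

*Proof.* The expected number of queries that the reference run makes in a set defines a finite Borel measure. By inner regularity, there are compact sets $K_j\subset\{x:j(x)=j\}$ whose union contains all the queries with probability at least $1-\eta$.

These sets are disjoint. Choose compactly supported smooth functions $\omega_j$ with values in $[0,1]$, equal to 0 near $K_j$ and to 1 near every other $K_l$. Let $U_1,\dots,U_M$ be independent, with a smooth symmetric density supported in $[-1,1]$. For $\epsilon>0$, put

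$$\widetilde f(x)=\mathbb E\max_j\{f_j(x)-3\epsilon\omega_j(x)+\epsilon U_j\}.$$

This is a mollified maximum composed with smooth functions, so it is $C^\infty$. Moreover $|\widetilde f-f|\le4\epsilon$.

For $\epsilon$ small, every $f_j-3\epsilon\omega_j$ satisfies the relevant condition with $B=1$. Maxima and averages preserve convexity, uniform bounds and Lipschitz bounds, so $\widetilde f$ satisfies it too. Near $K_j$, index $j$ attains the maximum for all values of $U$. Hence $\widetilde f=f_j$ there, and the two oracles agree on $\bigcup_jK_j$. ∎

**Proof of Lemma 4.2(a) and (b).** It suffices to treat $B=1$. Let $C_*$ be a large constant, fixed below together with $c_1$ and before $\delta_0$ and $d_0$. Put $k_0=d^{1/3}$ for (a), and $k_0=\frac18\sqrt{d/\log d}$ for (b). Let $k$ be the least integer with $k\ge k_0$ and $a(k)^2\ge C_*\delta$. Define $\tau$ by

$$\beta^2d\tau^2=C_*\delta .$$

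Then $\tau\le k/\sqrt d$. In both classes $a(u)\ge c_1u/\sqrt d$ for $u\le\sqrt d$. Hence $k\le2\max\{k_0,\sqrt{C_*\delta d}/c_1\}$, and $4\le k\le c_0\sqrt d$ for suitable $\delta_0,d_0$.

We claim that

$$\beta^2k^2e^{-d/(16k^2)}\le\delta.\tag{9}$$

If $k=\lceil k_0\rceil$, the left side is at most $e^{-d/(64k_0^2)}\le1/d\le\delta$. Otherwise $a(k)^2\le4a(k-1)^2<4C_*\delta$ and $k^2\le4C_*\delta d/c_1^2$, which gives (9) for $\delta_0$ small.

*A near-optimal point estimates $\gamma$.* Suppose an algorithm solves the problem with $m$ queries. Apply Lemma A.7 with $\eta=\min\{\delta/2,1/12\}$. For every $W$, the output $\widehat\theta$ of the reference run is then $2\delta$-optimal for $f$ with probability at least $2/3$.

By (8), $0\le\beta g\le\bar a:=Cc_1$, and we may assume $\bar a,\delta\le1/8$. Put $y=\nabla F(0)=\beta\gamma$, so that $|y|\le\bar a$ by Bessel's inequality. For $|\theta|\le1$,

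$$|F(\theta)-F(0)-\langle y,\theta\rangle|\le\bar a\,\|w_\theta(Z)-1-\langle\theta,Z\rangle\|_2\le\bar a\big(e^{|\theta|^2}-1-|\theta|^2\big)^{1/2}\le\bar a|\theta|^2 .$$

Comparing a $2\delta$-optimal $\widehat\theta$ with $0$ shows that $|\widehat\theta|\le1$. The bounds on $\psi$ now give

$$J(\widehat\theta)-F(0)\ge\tfrac12|\widehat\theta+y|^2-\tfrac12|y|^2-\bar a|\widehat\theta|^2,\qquad J(-y)-F(0)\le-\tfrac12|y|^2+2\bar a|y|^2 .$$

Using $J(\widehat\theta)\le J(-y)+2\delta$ and $|\widehat\theta|^2\le2|\widehat\theta+y|^2+2|y|^2$, we obtain

$$|\widehat\theta+y|^2\le r^2:=8\delta+16\bar a|y|^2.\tag{10}$$

*From probability to mean square.* Run the algorithm $n_0$ times independently. With probability at least $1-e^{-n_0/18}$, more than half of the outputs satisfy (10). Among all balls centered at an output and containing more than half of the outputs, take a smallest one, with center $\bar\theta$. On that event its radius is at most $2r$ and it contains a good output, so $|\bar\theta+y|\le3r$.

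Let $\widehat\gamma$ be the projection of $-\bar\theta/\beta$ onto the ball of radius $C\tau\sqrt d$ that contains every $\Psi(v)$. By Lemma A.5 and (9),

$$\mathbb E|\widehat\gamma-\Psi(v)|^2\le\frac{18\,\mathbb Er^2}{\beta^2}+2\,\mathbb E|\gamma-\Psi(v)|^2+Ce^{-n_0/18}d\tau^2\le C\Big(\frac1{C_*}+c_1+e^{-n_0/18}\Big)d\tau^2 .$$

The constants here and in Lemma A.6 do not depend on $C_*,c_1,n_0$. Fix these three so that the right side is below the lower bound of Lemma A.6. That lemma then forces $n_0m\ell\tau^2>d$, and so

$$m\ge\frac{c\,a(k)^2d^2}{k^2\ell\,\delta}.\tag{11}$$

For (a), $\ell\le2k$, and there are two cases.

- If $k=\lceil d^{1/3}\rceil$, then (11) gives $m\ge cd^{2/3}/\delta$ under Condition 4.1, and $m\ge c\min\{d,\lambda^2d^{4/3}\}/\delta$ under Condition 4.2.
- Otherwise, minimality gives $k\le C\sqrt{\delta d}$ or $k\le C\delta/\lambda^2$, respectively. Since (11) implies $m\ge cd^2/k^3$, we get $m\ge cd^{1/2}\delta^{-3/2}$ or $m\ge c\lambda^6d^2\delta^{-3}$.

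In every case $m\ge cN(\delta)$. For (b), $\ell\le C\log d$ and $a(k)^2/k^2=c_1^2/d$, so (11) gives $m\ge cd/(\delta\log d)$. ∎

**Proof of Lemma 4.2(c).** We use the standard device of a hidden direction, as Park et al. (2026) do for Gaussian families. Put

$$c_2=c_1/64,\qquad k=c_2\sqrt{Bd},\qquad\beta=c_1\sqrt{B/d},\qquad a=\beta k=c_1c_2B.$$

Let $T_0$ be a smooth step from 0 on $(-\infty,1]$ to 1 on $[2,\infty)$. For a single uniform $W\in\{\pm1\}^d$, set

$$f(x)=-a\,\chi(\nu(x))\,T_0\big(\langle W,\phi(x)\rangle/k\big),$$

and add $\beta H$ under Condition 4.1. The calculation behind (8) shows that $f$ satisfies the relevant condition. We ignore the constant that $\beta H$ adds to $J$.

At $\theta=(4k/d)W$, the divergence is at most $16k^2/d=a/4$. By Chebyshev's inequality, $q_\theta(\langle W,X\rangle\ge2k)\ge1/2$ for $B\ge B_0$. Hence $\min J\le-a/4$. Taking $B_0$ large enough that $a\ge8$, every $\delta$-optimal $\widehat\theta$ satisfies $q_{\widehat\theta}(\langle W,X\rangle\ge k)\ge1/8$.

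Now run the algorithm with the $W$-dependent term removed. Its queries and output are independent of $W$. By Hoeffding's inequality, each query has $\langle W,\phi(x)\rangle\ge k$ with probability at most $e^{-c_2^2B/2}$. If no query does, this run equals the true run. By Markov's inequality, its output meets the requirement above with probability at most $8e^{-c_2^2B/2}$. Therefore $(m+8)e^{-c_2^2B/2}\ge3/4$. ∎

**Proof of Lemma 4.2(d).** Let $u(x)=\sum_ix_i/\sqrt d$, and let $\mu=\pm4\delta$ with equal probability. Draw independent signs $\eta_x$ with means $\mu\operatorname{sign}u(x)$, and set

$$f(x)=4000\cdot\mathbf 1\{|u(x)|<10\}+\eta_x,\qquad x\in\{\pm1\}^d .$$

Extend $f$ to $\mathbb R^d$ by placing a fixed smooth bump of radius $1/2$ at each vertex. Condition 4.2 holds with $\lambda=1$ and $B\ge B_0$. A query reveals at most one $\eta_x$, so the transcripts under the two values of $\mu$ have divergence at most $Cm\delta^2$. Suppose $m\le c\delta^{-2}$. By Pinsker's inequality, the sign of $\mu$ cannot then be guessed with probability $2/3$.

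The point $\theta=(20/\sqrt d)\mathbf 1$ shows that $\min J\le441$. A $\delta$-optimal $\widehat\theta$ therefore has $|\widehat\theta|^2\le886$ and $q_{\widehat\theta}(|u|<10)<1/4$. Since $u$ has variance at most 1 under every product law, $|\mathbb E_{q_{\widehat\theta}}u|\ge8$. Hence $\bar s:=\mathbb E_{q_{\widehat\theta}}\operatorname{sign}u$ satisfies $|\bar s|\ge1/2$. By symmetry,

$$J(\widehat\theta)-J(-\widehat\theta)=2\mu\bar s+\mathcal E,\qquad\mathcal E=\sum_x\big(q_{\widehat\theta}(x)-q_{-\widehat\theta}(x)\big)\big(\eta_x-\mu\operatorname{sign}u(x)\big).$$

When $|\widehat\theta|^2\le886$, we have $\sum_xq_{\pm\widehat\theta}(x)^2\le C2^{-d}$. Condition on $\mu$, the seed and the transcript. Apply Cauchy–Schwarz to the revealed signs and independence to the others. The conditional second moment of $\mathcal E$ is then at most $C(m+1)2^{-d}\le C\delta^6$.

With probability at least $3/4-C\delta^4>2/3$, the output is thus $\delta$-optimal and $|\mathcal E|\le\delta$. On this event $2\mu\bar s\le2\delta$, while $|2\mu\bar s|\ge4\delta$. So $\operatorname{sign}\mu=-\operatorname{sign}\bar s$, a contradiction. ∎

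### A.3 Main theorem

**Proof of Theorem 4.1.** Since $\lambda\ge d^{-1/4}$, we have $\lambda^6d^2\ge d^{1/2}$ and $\lambda^2d^{4/3}\ge d^{5/6}$. For $d^{-2/3}\le\delta\le1$, every term in the definition of $N(\delta)$ is therefore at least $\delta^{-2}$. Lemma 4.1 gives $Q(\delta)\le e^{CB}N(\delta)$, and Lemma 4.2(a) gives $Q(\delta)\ge cN(\delta)$.

For $\lambda=1$, we have $N(\delta)=d/\delta$. The upper bound is again Lemma 4.1. The lower bound follows from Lemma 4.2(a) when $\delta\ge1/d$, and from Lemma 4.2(d) when $\delta<1/d$. ∎
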